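# Sharp interior regularity for two-dimensional Riesz space fractional diffusion equations of unequal orders in smooth strongly convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear Riesz space fractional diffusion equation with constant coefficients, a smooth source, and orders $1<\alpha_1\le\alpha_2<2$ in the $x$ and $y$ directions. The domain is planar, bounded and convex, with a smooth boundary of positive curvature. We prove that, at every positive time, the solution belongs to $C^\nu_{\rm loc}$ for all $\nu<2+2\alpha_1+\alpha_2/2$. If $\alpha_1<\alpha_2$, this exponent is exact in every such domain, for all nonnegative data with nonzero initial value. The solution is then singular along the horizontal chords through the leftmost and rightmost boundary points. For such orders and data in an ellipse with horizontal and vertical axes, the interior singular support is the union of the two axes, and we find the Hölder exponent at every point.

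## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain whose boundary is $C^\infty$ and has positive curvature. We study the Riesz space fractional diffusion equation

$$\frac{\partial u}{\partial t}=k_x\frac{\partial^{\alpha_1}u}{\partial|x|^{\alpha_1}}+k_y\frac{\partial^{\alpha_2}u}{\partial|y|^{\alpha_2}}+cu+g\quad\text{in }\Omega\times(0,T],\tag{1.1}$$

$$u(\cdot,0)=u_0\ \text{ in }\Omega,\qquad u=0\ \text{ outside }\Omega .\tag{1.2}$$

Here $k_x,k_y>0$ and $c\in\mathbb R$ are constants, $\alpha_1,\alpha_2\in(1,2)$, $u_0\in L^2(\Omega)$ and $g\in C^\infty(\overline\Omega\times[0,T])$. The two Riesz derivatives are $-(-\partial_x^2)^{\alpha_1/2}$ and $-(-\partial_y^2)^{\alpha_2/2}$. They agree with the usual combinations of Riemann–Liouville derivatives along the chords of $\Omega$.

Fast methods for such equations in convex domains were developed by Chen et al. [2], by Jia and Wang [3], and by Huang and Sun [1], whose paper is our starting point. The error analysis in [1] assumes that the penalized solution is sufficiently smooth, and the authors name higher order convergence as their next goal. This leads to the question of how smooth the solution of (1.1)–(1.2) is. The lack of regularity theory in several dimensions is a recognized obstacle for high order methods [4].

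For the isotropic fractional Laplacian, the Dirichlet problem with smooth data has singularities only at the boundary; see Grubb [5]. Sums of directional operators are harder, because their kernels are concentrated on lines. For a single order $\alpha$, Ros-Oton and Serra [6] obtained interior regularity up to the exponent $3\alpha/2$, and a parabolic theory is given in [8]. The closest earlier work is that of Ros-Oton and Valdinoci [7]. They reached every exponent below $1+3\alpha/2$ for steady problems in convex domains, constructed an interior singularity in a nonconvex domain, and asked whether higher regularity holds in the convex case. For unequal orders, the interior results known to us are Hölder and gradient estimates [9, 10].

In this paper, we answer the corresponding question for (1.1)–(1.2) with unequal orders. Put

$$\gamma_1=2+2\alpha_1+\frac{\alpha_2}{2},\qquad \gamma_2=2+2\alpha_2+\frac{\alpha_1}{2},$$

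$$\operatorname{reg}(u,z)=\sup\{\nu:\ u\in C^\nu\text{ in some neighbourhood of }z\}.$$

For $\alpha_1\le\alpha_2$ and $t>0$, we prove that $\operatorname{reg}(u(\cdot,t),z)\ge\gamma_1$ at every $z\in\Omega$. In particular, the solution is always $C^4$ in the interior. If $\alpha_1<\alpha_2$, $g\ge0$ and $0\le u_0\not\equiv0$, equality holds precisely on the horizontal chords through the leftmost and rightmost points of $\partial\Omega$. Such a solution is never in $C^7(\Omega)$, even in a disc with analytic data. For equal orders we obtain only the lower bound $2+5\alpha/2$, which exceeds the exponent of [7] under our stronger assumptions.

The singularity arises as follows. Vertical diffusion couples the two boundary points with the same abscissa, and these merge at the leftmost point. This creates a singular term whose coefficient contains the factor $\sin(\pi(\alpha_1-\alpha_2)/2)$. Horizontal diffusion then carries the term across the domain.

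We compute this term with oscillating test functions, built from the classical Wiener–Hopf factorization for stable processes [11, 12]. The rest of the boundary is treated by a variant of Nirenberg's method of translations, using flows that preserve both families of chords. The resulting passage between horizontal and vertical chords is the geometric construction used by John for the wave equation [13].

Section 2 contains the preliminaries, and Section 3 the estimate at the leftmost point. The regularity theorem is proved in Section 4 and its sharpness in Section 5. Section 6 treats the ellipse, and Section 7 states what remains open.

## 2. Preliminaries

By rescaling $x$ and $y$, we assume $k_x=k_y=1$. Write

$$\alpha=\alpha_1,\qquad\beta=\alpha_2,\qquad s=\alpha/2,\qquad m=2+2\alpha-\beta/2=\gamma_1-\beta .$$

No ordering of $\alpha$ and $\beta$ is assumed in the lemmas, so each can also be used after reflecting or exchanging the coordinates. Constants $C$ and $N$ may depend on the solution, but never on the large parameters $\lambda$ and $\Lambda$. We fix an even smooth cutoff $\theta$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and write $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

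### 2.1. The class of solutions

Let $A$ and $B$ be the Fourier multipliers $|\xi|^\alpha$ and $|\eta|^\beta$, acting on the first and second variable, and let $L=A+B$. Thus

$$Av(x,y)=c_\alpha\,{\rm p.v.}\!\int\frac{v(x,y)-v(x',y)}{|x-x'|^{1+\alpha}}\,dx',\qquad c_\alpha>0,\tag{2.1}$$

and similarly for $B$. For a weight $w(\xi,\eta)$, let $H[w]=\{v:w\hat v\in L^2\}$. Put $P=1+|\xi|^\alpha+|\eta|^\beta$.

The energy space $E(\Omega)\subset H^{1/2}(\mathbb R^2)$ consists of the elements of $H[P^{1/2}]$ that vanish outside $\Omega$. The form $\mathcal E$ of $L$ is coercive on it, and $C_c^\infty(\Omega)$ is dense in it. Solutions of (1.1)–(1.2) are defined by the associated semigroup. This semigroup is positive and dominated by the one on $\mathbb R^2$, so it is contractive on $L^\infty$ and maps $L^2$ into $L^\infty$.

Let $\mathscr U$ be the largest subset of $E(\Omega)\cap L^\infty$ such that every $u\in\mathscr U$ satisfies

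$$Lu=f+\tilde u\ \text{ in }\Omega\quad\text{for some }f\in C^\infty(\mathbb R^2),\ \tilde u\in\mathscr U.\tag{2.2}$$

The solution of (1.1)–(1.2) belongs to $\mathscr U$ at every $t>0$. Indeed, differentiating Duhamel's formula shows that $v_j=(c-\partial_t)^ju$ lies in $E(\Omega)\cap L^\infty$, and $Lv_j=(c-\partial_t)^jg+v_{j+1}$. The class also contains all eigenfunctions of $L$ and the solutions of the steady problem $Lu=g\in C^\infty(\overline\Omega)$.

### 2.2. Two auxiliary lemmas

We use the classical formula

$$Ar_+^\nu=\frac{\Gamma(1+\nu)\Gamma(\alpha-\nu)}{\pi}\sin\big(\pi(s-\nu)\big)\,r^{\nu-\alpha},\qquad r>0,\quad0<\nu<\alpha,\tag{2.3}$$

and its analogue for $B$. Let $d$ be the distance to $\partial\Omega$.

**Lemma 2.1.** *Every $u\in\mathscr U$ satisfies $|u|\le Cd^{1/2}$ in $\Omega$, and $|u|\le Cd^{s}$ near the leftmost point of $\partial\Omega$.*

*Proof.* Let $n$ be the inner unit normal at $p\in\partial\Omega$. The function $r=n\cdot(z-p)$ is positive in $\Omega$. On functions of $r$, the operator $L$ acts as $|n_1|^\alpha A+|n_2|^\beta B$. By (2.3), $Lr_+^{1/2}$ has a positive lower bound in $\Omega$, uniformly in $p$. Since $Lu$ is bounded, the weak comparison principle gives $|u|\le Cr^{1/2}$.

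Now let $n_1\ge1/2$ and $v=(r_+^s-r_+^{s+\delta})_+$, with $\delta>0$ small. As $r\downarrow0$, we have $Av=c_1r^{\delta-s}+O(1)$ with $c_1>0$. If $\alpha\le\beta$, then $Bv$ is bounded below near $0$, by (2.3). If $\alpha>\beta$, then $Bv=O(r^{s-\beta})=o(r^{\delta-s})$ for $\delta<\alpha-\beta$. Hence $Lv\ge1$ for $0<r<2r_0$, with $r_0$ independent of $p$.

For large $C$, the function $Cv+\|u\|_\infty(1-\theta(r/r_0))$ is therefore an upper barrier for $\pm u$ in $\Omega\cap\{r<2r_0\}$. Both assertions follow by taking $p$ nearest to the given point. ∎

The next lemma solves a resolvent equation on the half-line. The factorization in its proof is known; see [11, 12].

**Lemma 2.2.** *There is $q\in L^1(0,\infty)$ with $\int q=1$ and $q(r)\sim r^{s-1}/\Gamma(s)$ as $r\downarrow0$, which has the following property. Let $\mu>0$, and let all $(\tau\partial_\tau)^ik$ be bounded on $(0,\infty)$. Put*

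$$\tilde k(\tau)=\int_0^\infty q(r)k(\tau+r/\mu)\,dr,\qquad W_\mu k(\tau)=\int_0^{\mu\tau}q(r)\tilde k(\tau-r/\mu)\,dr\tag{2.4}$$

*for $\tau>0$, and $W_\mu k=0$ for $\tau\le0$. Then $(1+\mu^{-\alpha}A)W_\mu k=k$ on $(0,\infty)$, and*

$$|(\tau\partial_\tau)^i(\mu\partial_\mu)^jW_\mu k|\le C_{ij}\min(1,\mu\tau)^s\max_{l\le i+j}\|(\tau\partial_\tau)^lk\|_\infty .\tag{2.5}$$

*Proof.* Define

$$\phi(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{\log(1+(zv)^\alpha)}{1+v^2}\,dv\Big),\qquad|\arg z|<\pi/\alpha .$$

Poisson's formula in the right half-plane gives $\phi(i\xi)\phi(-i\xi)=1+|\xi|^\alpha$. The substitution $v\mapsto1/v$ gives $\phi(z)=z^s\phi(1/z)$. Since $\alpha>1$, we have $|\log\phi(z)|\le C|z|$ in closed subsectors. In such sectors, therefore,

$$|1/\phi(z)-1|\le C|z|,\qquad|1/\phi(z)-z^{-s}|\le C|z|^{-1-s}.$$

Let $q$ be the inverse Laplace transform of $1/\phi$. As $\pi/\alpha>\pi/2$, we can compute $q(r)$ on a sectorial contour at distance $1/r$ from the origin. This gives

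$$|(r\partial_r)^jq|\le C_jr^{-2},\qquad\big|(r\partial_r)^j\big(q-r^{s-1}/\Gamma(s)\big)\big|\le C_jr^{s}.$$

The stated properties of $q$ follow. All derivatives $(\tau\partial_\tau)^i(\mu\partial_\mu)^j\tilde k$ are bounded. Differentiating

$$W_\mu k(\tau)=\int_0^1\mu\tau\,q(\mu\tau v)\,\tilde k(\tau(1-v))\,dv$$

now gives (2.5).

Suppose that $k$ has bounded support. Extend it by zero and define $\tilde k$ on $\mathbb R$ by (2.4). The Fourier transform of $(1+\mu^{-\alpha}A)W_\mu k-k$ is then $-\phi(-i\xi/\mu)\,\mathcal F(1_{\tau<0}\tilde k)$. By the Paley–Wiener theorem, this distribution is supported in $(-\infty,0]$. For general $k$, apply this to $k\,\theta(\tau/R)$ and let $R\to\infty$, using (2.5). ∎

### 2.3. Chords and moments

A *chord* is a nonempty intersection of $\Omega$ with a horizontal or vertical line. The leftmost, rightmost, lowest and highest points of $\partial\Omega$ are called *poles*. An endpoint $p$ of a chord $I$ is either a pole or an endpoint of a perpendicular chord, which we denote by $I_p$.

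For $k\in C_c^\infty(\mathbb R^2)$, define the moment

$$M_ku(y)=\int k(x,y)u(x,y)\,dx .$$

A number $\sigma\ge0$ is *admissible* for the chord $I=\Omega\cap\{y=y_0\}$ if there is an open interval $J\ni y_0$ such that

$$M_ku\in H^\sigma(\mathbb R)\quad\text{for all }u\in\mathscr U,\ k\in C_c^\infty(\mathbb R\times J).$$

The value $0$ is admissible with $J=\mathbb R$. Let $\sigma(I)\in[0,\infty]$ be the supremum of the admissible values. For vertical chords, exchange $x$ and $y$.

Let $\sigma$ be admissible. For $k$ supported in a fixed compact subset of $\mathbb R\times J$, the closed graph theorem gives

$$\|M_ku\|_{H^\sigma}\le C\|k\|_{C^N}.\tag{2.6}$$

Suppose that $\varphi\in C_c^\infty(\mathbb R\times J)$ and that a smooth function $\omega$ vanishes near $\operatorname{supp}\varphi$. By (2.1), $\varphi A(\omega u)(x,\cdot)$ is a moment whose weight depends smoothly on $x$. Hence

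$$\varphi A(\omega u)\in H[\langle\xi\rangle^N\langle\eta\rangle^\sigma]\quad\text{for every }N.\tag{2.7}$$

## 3. The estimate at a pole

Place the leftmost point at the origin, and let $I=\Omega\cap\{y=0\}$. For a small $x_1>0$,

$$\Omega\cap\{x<x_1\}=\{a(y)<x<x_1\},\qquad a(0)=a'(0)=0.$$

We extend $a$ to $\mathbb R$ so that $a''$ lies between positive constants and all higher derivatives are bounded. Fix a smooth $\chi(x)$, supported in $(-\infty,x_1)$ and equal to $1$ for $x\le x_1/2$. For $\lambda\ge1$, put

$$\rho=x-a(y),\qquad\tau=\lambda^2\rho,\qquad Y=\lambda y,\qquad b(Y)=\lambda^2a(Y/\lambda),\qquad\varepsilon=\lambda^{\beta/2-\alpha}.$$

Note that $\varepsilon\to0$ as $\lambda\to\infty$, and that $\varepsilon\lambda^{-2-\alpha}=\lambda^{-m}$. In the variables $(\tau,Y)$,

$$L=\lambda^\beta(\varepsilon^{-2}A+\mathcal B),\qquad\mathcal BG(\tau,Y)=\Big[B_{Y'}\,G\big(\tau+b(Y)-b(Y'),Y'\big)\Big]_{Y'=Y}.\tag{3.1}$$

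Let $U_\lambda(\tau,Y)=\lambda^\alpha(\chi u)(x,y)$. This function vanishes outside a box $\mathcal D_\lambda=\{0<\tau<C\lambda^2,\ |Y|<C\lambda\}$. By Lemma 2.1,

$$|U_\lambda|\le C\tau_+^s.\tag{3.2}$$

Fix any compact set of frequencies not containing $0$. A *profile* is a smooth function $K(\tau,Y)$, $\tau>0$, whose Fourier transform $\hat K(\tau,\eta)$ in $Y$ is supported in this set and for which all the norms

$$\|K\|_N=\max_{i+j\le N}\sup|(\tau\partial_\tau)^i\partial_\eta^j\hat K|$$

are finite. Profiles decay rapidly in $Y$, and all their moments in $Y$ vanish. We shall estimate

$$\ell_\lambda(u,K)=\lambda\iint_\Omega\chi u\,K(\lambda^2\rho,\lambda y)\,dx\,dy=\lambda^{-2-\alpha}\iint U_\lambda K\,d\tau\,dY .$$

The first step is to expand $\mathcal B$. Let $b_\circ$ be the Taylor polynomial of $b$ at $0$ of degree $9$; its coefficients are bounded in $\lambda$. Put $B_1=b_\circ B-Bb_\circ$ and $B_2=b_\circ B_1-B_1b_\circ$.

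**Lemma 3.1.** *Let $G$ have the frequency support of a profile, vanish for $\tau\le0$, and satisfy $|(\tau\partial_\tau)^i\partial_\eta^j\hat G|\le C_{ij}\tau^s$. Then, in $\mathcal D_\lambda$,*

$$\mathcal BG=BG+Q+R+R_\circ,\qquad Q=B_1\partial_\tau G+\tfrac12B_2\partial_\tau^2G,$$

*where, with $h=b(Y)-b(Y')$,*

$$R=-c_\beta\int\Big[G(\tau+h,Y')-\sum_{i=0}^2\frac{h^i}{i!}\partial_\tau^iG(\tau,Y')\Big]\frac{dY'}{|Y-Y'|^{1+\beta}}.\tag{3.3}$$

*The function $Q$ has the same frequency support, and all $(\tau\partial_\tau)^i\partial_\eta^j\hat Q$ are $O(\tau^{s-1}+\tau^{s-2})$. Moreover,*

$$\int_0^\infty\tau^s|R|\,d\tau\le C\langle Y\rangle^{-2}\quad(|Y|<C\lambda),\qquad\iint_{\mathcal D_\lambda}\tau^s|R_\circ|\le C\lambda^{-1}.\tag{3.4}$$

*Each constant involves only finitely many $C_{ij}$.*

*Proof.* Taylor expansion in (3.1) gives the decomposition with $b$ in place of $b_\circ$ and without $R_\circ$. Every derivative of $b-b_\circ$ is $O(\lambda^{-8}\langle Y\rangle^{10})$. Replacing $b$ by $b_\circ$ thus produces an error

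$$|R_\circ|\le C\lambda^{-8}\langle Y\rangle^2(\tau^{s-1}+\tau^{s-2}).$$

This gives the second bound in (3.4). On the Fourier side, $B_1$ and $B_2$ are differential operators with smooth coefficients away from $\eta=0$. The assertions on $Q$ follow.

The bracket in (3.3) is bounded by $C_N\langle Y'\rangle^{-N}D(\tau,h)$, where

$$D(\tau,h)=\min(|h|^3\tau^{s-3},\,h^2\tau^{s-2}).$$

For $|h|\le\tau/2$ this is Taylor's theorem, and otherwise each term is estimated separately. Since $1<\alpha<2$,

$$\int_0^\infty\tau^sD(\tau,h)\,d\tau=C|h|^{1+\alpha},\qquad|h|\le C|Y-Y'|(|Y|+|Y'|).\tag{3.5}$$

As $\alpha-\beta>-1$, this proves the first bound in (3.4) for $|Y|\le1$. For $|Y|\ge1$, it also controls the part of (3.3) where $|Y'|\ge\delta|Y|$, for any fixed $\delta>0$.

It remains to treat (3.3) with the factor $\theta(Y'/\delta|Y|)$ inserted. For small $\delta$, the quantity $h$ is positive and comparable to $Y^2$ on the support of this factor. Also $|\partial_{Y'}^jh|\le C_j|Y|^{2-j}$ there, because $|Y|<C\lambda$.

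Write $G(\tau,Y')=(2\pi)^{-1}\int e^{iY'\eta}\hat G(\tau,\eta)\,d\eta$. For $h>0$, the Taylor remainder of $\hat G(\cdot,\eta)$ and all its derivatives $(h\partial_h)^j$ are $O(D(\tau,h))$. Each integration by parts in $Y'$ therefore gains a factor $|Y|^{-1}$. This part of $R$ is $O(|Y|^{-N}D(\tau,Y^2))$ for every $N$, and (3.5) completes the proof. ∎

**Lemma 3.2.** *Let $\sigma$ be admissible for $I$. For every $u\in\mathscr U$ there are $C$ and $N$ such that, for all profiles $K$ and all $\lambda\ge1$,*

$$|\ell_\lambda(u,K)|\le C\lambda^{-\min(m,\ \sigma+\beta-1/2)}\|K\|_N.$$

*Proof.* All estimates below are linear in some norm $\|K\|_N$, which we omit. Define $V$ and $G$ by

$$\hat V(\cdot,\eta)=|\eta|^{-\beta}W_\mu[\hat K(\cdot,\eta)],\qquad\mu^\alpha=\varepsilon^2|\eta|^\beta,\qquad G=V/\varepsilon.\tag{3.6}$$

By Lemma 2.2, $(\varepsilon^{-2}A+B)V=K$ for $\tau>0$. By (2.5), $V$ is a profile and $G$ satisfies the hypothesis of Lemma 3.1, both uniformly in $\lambda$.

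Test (2.2) with $v=\lambda^{1-\beta}\chi V$. Since $s>1/2$, we have $v\in H_0^1(\Omega)\subset E(\Omega)$. In $\Omega$,

$$Lv=\lambda\chi\big(K+\varepsilon(Q+R+R_\circ)\big)+\lambda^{1-\beta}[A,\chi]V,$$

where the commutator acts in the variable $x$. The estimates here and below show that $uLv$ is integrable on $\Omega$. The truncations $(|u|-1/n)_+\operatorname{sgn}u$ have compact support in $\Omega$ by Lemma 2.1, and converge to $u$ in $E(\Omega)$. Hence $\mathcal E(u,v)=\iint_\Omega uLv$.

The contribution of $f$ is $O(\lambda^{-n})$ for every $n$. Indeed, $(\chi f)(\rho+a(y),y)$ is smooth in $y$, and $V$ has vanishing moments in $Y$.

Next consider the commutator. Since $s>\alpha-1$, it maps bounded $C^s$ functions into $L^\infty$. By the rapid decay of $V$ in $Y$, the region where $y$ is bounded away from $0$ contributes $O(\lambda^{-n})$ for every $n$.

For small $|y|$, regard $Y$ as an independent variable, and split $V$ by a cutoff at $\rho\approx x_1/8$. The part away from $\rho=0$ is uniformly smooth in $(x,y)$. The other part is bounded and supported where $\chi=1$, so the commutator acts on it through a smooth kernel. Thus $[A,\chi]V$ is uniformly smooth in $(x,y)$, with values in Schwartz functions of $Y$ having the fixed frequency support.

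After a cutoff near $\overline I$, a Fourier series in $(x,y)$ writes this function as $\sum_jk^j(x,y)\psi^j(Y)$. The norms of $k^j$ grow polynomially, while those of $\psi^j$ decay rapidly. For $\psi$ with the fixed frequency support and $\psi_\lambda(y)=\lambda\psi(\lambda y)$, we have

$$|\langle M,\psi_\lambda\rangle|\le C\lambda^{1/2-\sigma}\|M\|_{H^\sigma}\|\psi\|_{L^2}.\tag{3.7}$$

By (2.6), the commutator therefore contributes $O(\lambda^{1/2-\sigma-\beta})$.

Split $Q$ by $\theta=\theta(\tau)$. The function $(1-\theta)Q$ is a profile, uniformly in $\lambda$, and we obtain

$$\begin{aligned}\ell_\lambda(u,K)={}&\lambda^{-\beta}\ell_\lambda(\tilde u,V)-\varepsilon\,\ell_\lambda\big(u,(1-\theta)Q\big)\\&-\lambda^{-m}\iint U_\lambda(\theta Q+R)\,d\tau\,dY+O\big(\lambda^{-m-1}+\lambda^{1/2-\sigma-\beta}\big).\end{aligned}\tag{3.8}$$

The double integral is bounded, by (3.2), Lemma 3.1 and $\alpha>1$.

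The desired estimate is trivial with exponent $0$. If it holds with exponent $\nu$ for all elements of $\mathscr U$, then (3.8) gives it with exponent

$$\min(\nu+\beta,\ \nu+\alpha-\beta/2,\ m,\ \sigma+\beta-1/2).$$

Finitely many repetitions prove the lemma. ∎

To apply this to moments, let $k\in C_c^\infty(\mathbb R^2)$ be supported where $\chi=1$, and let $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Expanding $k(\rho+a(y),y)=\sum_{j<7}k_j(\rho)y^j+O(|y|^7)$, we get

$$\langle M_ku,\psi_\lambda\rangle=\sum_{j<7}\lambda^{-j}\ell_\lambda(u,K_j)+O(\lambda^{-7}),\qquad K_j=k_j(\lambda^{-2}\tau)Y^j\psi(Y).\tag{3.9}$$

The $K_j$ are profiles uniformly in $\lambda$, and $m<7$. Thus $\langle M_ku,\psi_\lambda\rangle$ obeys the bound of Lemma 3.2, with $\|\hat\psi\|_{C^N}$ in place of $\|K\|_N$.

## 4. Regularity analysis

### 4.1. Interior points

**Lemma 4.1.** *Let $\sigma$ and $\sigma'$ be admissible for a horizontal and a vertical chord, with intervals $J$ and $J'$. Put $O=\Omega\cap(J'\times J)$ and, for any $N\ge\max(\sigma,\sigma')$,*

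$$w=\min\big(\langle\xi\rangle^N\langle\eta\rangle^\sigma,\ \langle\xi\rangle^{\sigma'}\langle\eta\rangle^N\big).$$

*Then $\varphi u\in H[Pw]$ and $\varphi[L,\chi]u\in H[w]$ for all $u\in\mathscr U$, $\varphi\in C_c^\infty(O)$ and smooth $\chi$. In particular,*

$$\operatorname{reg}(u,z)\ge\min(\sigma+\beta,\ \sigma'+\alpha)-\tfrac12,\qquad z\in O.\tag{4.1}$$

*Proof.* The weights $w_j=\min(w,P^{j/2})$ are temperate, so multiplication by a test function is bounded on the spaces used here [14, §10.1]. The Fourier kernel of $[L,\varphi]$ is $(P(\zeta)-P(\zeta'))\hat\varphi(\zeta-\zeta')$, up to a constant. Since $\alpha-1\le\alpha/2$ and $\beta-1\le\beta/2$, it is bounded by $P(\zeta')^{1/2}$ times a rapidly decreasing function of $\zeta-\zeta'$. Thus $[L,\varphi]$ maps $H[P^{1/2}w_j]$ into $H[w_j]$.

Suppose that $\varphi u\in H[P^{1/2}w_j]$ for all $u$ and $\varphi$, as is true for $j=0$. Choose $\tilde\varphi\in C_c^\infty(O)$ equal to $1$ near $\operatorname{supp}\varphi$. On $\mathbb R^2$,

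$$(1+L)(\varphi u)=\varphi(f+\tilde u+u)+[L,\varphi](\tilde\varphi u)-\varphi L\big((1-\tilde\varphi)u\big).$$

By (2.7) and its vertical analogue, the right side is in $H[w_j]$. Hence $\varphi u\in H[Pw_j]\subset H[P^{1/2}w_{j+1}]$. For large $j$, the weights $w_j$ and $w$ are comparable, which proves the first assertion.

For the second, we may take $\chi$ compactly supported. Split $u=\tilde\varphi u+(1-\tilde\varphi)u$, and use the commutator bound on the first part and (2.7) on the second.

Finally, $(1+|\xi|+|\eta|)^\nu/(Pw)\in L^2$ if $\nu$ is below the right side of (4.1) and $N$ is large. The Cauchy–Schwarz inequality gives (4.1). ∎

Taking $\sigma'=0$ and $J'=\mathbb R$, we obtain, for $\varphi\in C_c^\infty(\Omega\cap(\mathbb R\times J))$,

$$\varphi u\in L^2_xH_y^{\sigma+\beta},\qquad\varphi[L,\chi]u\in L^2_xH_y^\sigma.\tag{4.2}$$

### 4.2. Boundary points

Consider vector fields $Z=\zeta_1(x)\partial_x+\zeta_2(y)\partial_y$ depending on $\Lambda\ge1$. The coefficients are Lipschitz, and smooth except possibly at one point where they vanish. We assume that

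$$|\zeta_i|\le C/\Lambda,\qquad|(\zeta_i\partial)^j\zeta_i'|\le C_j\qquad(i=1,2,\ j\ge0),\tag{4.3}$$

and that the flow $\Phi_h(x,y)=(\phi_{1,h}(x),\phi_{2,h}(y))$ preserves a fixed convex open set $\Omega'\subset\Omega$.

A family of functions $v$, indexed by $\Lambda$, is called *tame* if $\|Z^jv\|_{L^2}\le C_j$ for all $j\ge0$. A function has *order $\nu$* if it is the sum of a tame family and a remainder of $L^2$ norm $O(\Lambda^{-\nu})$. Let $S$ be the solution operator of the Dirichlet problem for $L$ in $\Omega'$.

**Lemma 4.2.** *If $F=F'+F''$, where $F'$ is tame and $\|F''\|_{H^{-1/2}}\le C\Lambda^{-\nu}$ with $\nu\ge0$, then $SF$ has order $\nu+1/2$.*

*Proof.* Let $|h|\le1$. By (4.3), the derivatives $\phi_{i,h}'=\exp\int_0^h\zeta_i'\circ\phi_{i,r}\,dr$ lie between positive constants and have bounded $h$-derivatives of all orders. The same holds for the difference quotients of $\phi_{i,h}$, which are averages of $\phi'_{i,h}$.

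The change of variables $\Phi_h$ replaces the kernel $|x-x'|^{-1-\alpha}$ in $\mathcal E$ by

$$\frac{\phi_{1,h}'(x)\,\phi_{1,h}'(x')\,\phi_{2,h}'(y)}{|\phi_{1,h}(x)-\phi_{1,h}(x')|^{1+\alpha}},$$

and acts similarly on the vertical kernel. The resulting forms $\mathcal E_h$ on $E(\Omega')$ are uniformly coercive and smooth in $h$, with uniform bounds. The function $(SF')\circ\Phi_h$ solves the problem for $\mathcal E_h$ with source $(F'\circ\Phi_h)\det D\Phi_h$. Differentiating in $h$ shows that $SF'$ is tame.

The function $v=SF''$ is $O(\Lambda^{-\nu})$ in $H^{1/2}$. Interpolation between $L^2$ and $H^1$ gives

$$\|v\circ\Phi_h-v\|_{L^2}\le C\Lambda^{-1/2}\|v\|_{H^{1/2}}.$$

The average of $v\circ\Phi_h$ against a smooth probability density in $h$, supported in $(-1,1)$, is tame. It differs from $v$ by $O(\Lambda^{-\nu-1/2})$ in $L^2$. ∎

**Lemma 4.3.** *Let $p$ be an endpoint of a horizontal chord $I$, and let $\sigma$ be admissible for $I$. There is a neighbourhood of $p$ such that $M_ku\in H^\nu$ for all $u\in\mathscr U$ and all smooth $k$ supported in it, in each of the following cases:*

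*(a) $p$ is not a pole, $\sigma$ is also admissible for $I_p$, and $\nu<\sigma+1$;*

*(b) $p$ is a pole and $\nu<\min(\sigma+1,\ m+1/2)$.*

*Proof.* We may assume that $p=0$ is the left endpoint, and that the boundary near it is $x=a(y)$. The small number $\delta_0$ below is fixed in Step 2.

*Step 1: the vector field.* In case (a), $a'\ne0$ on a small interval $J_0\ni0$. Let $\Omega'=\Omega\cap(a(J_0)\times J_0)$, and take $\chi\in C_c^\infty(a(J_0)\times J_0)$ equal to $1$ near $p$. Put

$$\zeta_2(y)=\Lambda^{-1}\theta(y/\delta_0),\qquad\zeta_1(a(y))=a'(y)\zeta_2(y),$$

with $\zeta_1=0$ outside $a(J_0)$. Then (4.3) is clear.

In case (b), take $a$ and $\chi$ as in Section 3, let $\Omega'=\Omega\cap\{x<x_1\}$, and put

$$\zeta_1(x)=\frac{\theta(x/\delta_0)\,x_+}{(1+\Lambda^2x_+)^{1/2}},\qquad\zeta_2(y)=\frac{\zeta_1(a(y))}{a'(y)}.$$

We have $|\zeta_1|\le C/\Lambda$, and all derivatives $(x\partial_x)^j(\zeta_1/x)$ are bounded. Since $a/a'$ is smooth and comparable to $y$, we also have $|\zeta_2^{(j)}|\le C_j\Lambda^{j-1}$ for $j\ge0$. So (4.3) holds again. Moreover, $|\zeta_2|$ is comparable to $1/\Lambda$ for $1/\Lambda\le|y|\le y_1$, with some fixed $y_1>0$.

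In both cases $\zeta_1\circ a=a'\zeta_2$, so the flow preserves $\Omega'$.

*Step 2: $\chi u$ has order $\sigma+1$.* By (2.2),

$$\chi u=SF+S(\chi\tilde u),\qquad F=\chi f+[L,\chi]u\in L^2(\Omega').\tag{4.4}$$

Near $p$, the commutator equals $-L((1-\chi)u)$ in case (a) and $-A((1-\chi)u)$ in case (b). By (2.7), (4.2) and their vertical analogues, a partition of unity gives $F=F_0+F_1+F_2+F_3$ on $\Omega'$, where:

- $F_0\in H^\sigma(\mathbb R^2)$ is supported near $p$;
- $F_1\in L^2_xH^\sigma_y$ is supported away from $\{x=0\}$;
- $F_2\in L^2_yH^\sigma_x$ is supported away from $\{y=0\}$, and is zero in case (b);
- $F_3\in L^2$ is supported away from both lines.

Take $\delta_0$ so small that $\zeta_1$ vanishes near the supports of $F_1$ and $F_3$, and $\zeta_2$ near those of $F_2$ and $F_3$. This choice is independent of $u$, and it makes $F_3$ tame.

Truncate the Fourier transforms of $F_0$, $F_1$ and $F_2$ at frequency $\Lambda$, in both variables, in $\eta$, and in $\xi$, respectively. By (4.3), $(\zeta_i\partial)^j$ is a combination of the operators $\zeta_i^l\partial^l$, $l\le j$, with bounded coefficients. The truncated functions are therefore tame. The remainders are $O(\Lambda^{-\sigma-1/2})$ in $H^{-1/2}$.

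By Lemma 4.2, $SF$ has order $\sigma+1$, and $S$ raises orders by $1/2$. Every $\chi u$ with $u\in\mathscr U$ has order $0$. Iterating (4.4) shows that it has order $\sigma+1$.

*Step 3: the moments.* For any $v\in L^2$,

$$(M_kv)(\phi_{2,h}(y))=\int(kv)\circ\Phi_h\ \phi_{1,h}'(x)\,dx .$$

Thus, for $k$ supported sufficiently near $p$, we have $M_ku=M'+M''$, where both parts are supported near $0$ and

$$\|(\zeta_2\partial_y)^jM'\|_{L^2}\le C_j,\qquad\|M''\|_{L^2}\le C\Lambda^{-\sigma-1}.$$

Let $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ be even and equal to $1$ for $1\le|\eta|\le2$. Take $\Lambda=\lambda^{1-\delta}$, with $\delta>0$ small.

In case (a), $\|\partial_y^jM'\|_{L^2}\le C_j\Lambda^j$ for all $j$. Hence $\|\psi_\lambda*M_ku\|_{L^2}\le C\Lambda^{-\sigma-1}$. The Littlewood–Paley characterization of $H^\nu$ gives the result.

In case (b), the same derivative bounds hold for $(1-\theta(\Lambda y))M'$. The convolution of $\psi_\lambda$ with $\theta(\Lambda y)M'$ is smaller than any power of $1/\lambda$ in $L^2(|y|\ge4/\Lambda)$. Therefore

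$$\|\psi_\lambda*M_ku\|_{L^2(|y|\ge4/\Lambda)}\le C\Lambda^{-\sigma-1}.$$

For $|y|\le4/\Lambda$, apply (3.9) and Lemma 3.2 to $\psi(\cdot-\lambda y)$. Its Fourier transform has $C^N$ norm $O(\lambda^{N\delta})$, where $N$ does not depend on $\delta$. It follows that

$$\|\psi_\lambda*M_ku\|_{L^2(|y|\le4/\Lambda)}\le C\lambda^{(N+1)\delta-\min(m+1/2,\ \sigma+\beta)}.$$

Since $\beta>1$ and $\delta$ is arbitrary, (b) follows. ∎

### 4.3. The regularity theorem

Let $\Sigma$ be the union of the horizontal chords that end at the leftmost or the rightmost point of $\partial\Omega$.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^2$ be bounded and convex, with $C^\infty$ boundary of positive curvature, and let $1<\alpha_1\le\alpha_2<2$. Every $u\in\mathscr U$, and in particular the solution of (1.1)–(1.2) at any time $t\in(0,T]$, satisfies*

$$\operatorname{reg}(u,z)\ge\gamma_1=2+2\alpha_1+\alpha_2/2\qquad\text{for all }z\in\Omega.$$

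*If $\alpha_1<\alpha_2$, the inequality is strict for $z\notin\Sigma$.*

*Proof.* Put $m_1=\gamma_1-\alpha_2$ and $m_2=\gamma_2-\alpha_1$, so that $m_2\ge m_1$. For an endpoint $p$ of a chord $I$, define

$$e(I,p)=\begin{cases}m_1+\frac12,&p\text{ is a pole and }I\text{ is horizontal},\\ m_2+\frac12,&p\text{ is a pole and }I\text{ is vertical},\\ \sigma(I_p)+1,&p\text{ is not a pole}.\end{cases}$$

Let $p,p'$ be the endpoints of $I$. On $\overline\Omega$, a weight $k$ supported in a thin strip around $I$ splits into two pieces supported near $p$ and $p'$, and one supported inside $\Omega$. Lemma 4.3 and (4.2) give $\sigma(I)\ge\min(\sigma(I)+1,e(I,p),e(I,p'))$. Hence

$$\sigma(I)\ge\min\big(e(I,p),\,e(I,p')\big).\tag{4.5}$$

Let $\sigma_*\ge0$ be the infimum of $\sigma(I)$ over all chords. By (4.5), $\sigma_*\ge\min(m_1+\frac12,\sigma_*+1)$, so

$$\sigma(I)\ge m_1+\tfrac12\quad\text{for every chord }I.\tag{4.6}$$

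Now use (4.5) once more. Horizontal chords outside $\Sigma$ have $\sigma(I)\ge m_1+\frac32$, and vertical chords have $\sigma(I)\ge\min(m_2+\frac12,m_1+\frac32)$.

In (4.1), the horizontal chord through $z$ thus gives at least $\gamma_1$, and at least $\gamma_1+1$ if $z\notin\Sigma$. The vertical chord gives at least $\min(\gamma_2,\ \gamma_1+1+\alpha_1-\alpha_2)$. This number is at least $\gamma_1$, and exceeds it when $\alpha_1<\alpha_2$. ∎

## 5. Sharpness of the exponent

We call $u\in\mathscr U$ *positive* if $u>0$ in $\Omega$ and (2.2) holds with $f\ge0$ in $\Omega$. By Lemma 2.1 and Theorem 4.1, all elements of $\mathscr U$ lie in $C(\mathbb R^2)\cap C^2(\Omega)$, so (2.2) holds pointwise.

We return to the notation of Section 3. In the next three lemmas, $u$ is positive and $\sigma(I)\ge m+\frac12$. We can then choose an admissible $\sigma$ with $\sigma+\beta-\frac12>m$. For this choice Lemma 3.2 holds with exponent $m$, and the error term in (3.8) is $o(\lambda^{-m})$.

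**Lemma 5.1.** *Every sequence $\lambda\to\infty$ has a subsequence along which $U_\lambda/\tau^s$ converges weak-star in $L^\infty(\{\tau>0\})$ to a constant $c_*>0$.*

*Proof.* By (3.2), a subsequence has a weak-star limit $U/\tau^s$. Test (2.2) with $\varphi(\tau,Y)\in C_c^\infty(\{\tau>0\})$. On $\tau>0$, the function $\mathcal B\varphi$ is bounded and has bounded support, uniformly in $\lambda$. Also $A\varphi=O(\langle\tau\rangle^{-1-\alpha})$, with bounded support in $Y$. By (3.1),

$$\iint U_\lambda A\varphi=O(\varepsilon^2+\lambda^{-\alpha}).$$

Hence $AU=0$ for $\tau>0$.

The Liouville theorem [6, Theorem 4.1], in one dimension, states that a solution of $Av=0$ on $(0,\infty)$ which vanishes on $(-\infty,0]$ and grows with an exponent less than $\alpha$ is a multiple of $\tau_+^s$. Applying it to averages of $U$ in $Y$, we get $U=c_*(Y)\tau_+^s$ with $c_*$ bounded.

Take $K=\omega(\tau)\psi(Y)$, with $\omega\in C_c^\infty(0,\infty)$ and $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Lemma 3.2 gives $\iint U_\lambda K=O(\lambda^{2+\alpha-m})=O(\varepsilon)$. So the Fourier transform of $c_*$ is supported at $0$. Being bounded, $c_*$ is constant.

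It remains to prove positivity. Take $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$, equal to $1$ near a point of $I$, and put $v=(1-\varphi)u\ge0$. Near the pole, $B(\varphi u)=0$, while $-A(\varphi u)$ has a positive lower bound. Also $f\ge0$, and $\tilde u$ tends to $0$ there. Thus $Lv\ge c_1>0$ in $\Omega_0=\Omega\cap\{x<x_0\}$, for some small $x_0$.

Let $\delta=(\alpha-\beta/2)/10$ and

$$w=\rho_+^s+\rho_+^{s+\delta}-C_0x_+^{s+2\delta}.$$

For large $C_0$, the set $\{w>0\}$ lies in $\Omega_0$, and $x^{1+2\delta/s}\le\rho\le x$ on it. There, (2.3) gives $Aw\le-c_2x^{\delta-s}+Cx^{2\delta-s}$ with $c_2>0$.

The last term of $w$ does not depend on $y$. For the other two, use $|a'(y)|\le C\sqrt x$ and split the integral defining $B$ at a small multiple of $\rho/\sqrt x$. On $\{w>0\}$ this gives

$$|Bw|\le Cx^s(\sqrt x/\rho)^\beta\le Cx^{s-\beta/2-8\delta}=Cx^{2\delta-s}.$$

Hence $Lw\le C_1$ on $\{w>0\}$, for some $C_1>0$.

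Take $0<c_3<c_1/C_1$. At a positive maximum of $c_3w-v$ we would have $0\le L(c_3w-v)<0$. Therefore $u\ge v\ge c_3w$, and rescaling gives $c_*\ge c_3$. ∎

**Lemma 5.2.** *Let $0\le\hat\ps... \in C_c^\infty(\mathbb R\setminus\{0\})$ be nonzero, let $k$ be supported where $\chi=1$, and put $\kappa=a''(0)/2$. Along the subsequence of Lemma 5.1,*

$$\lambda^m\langle M_ku,\psi_\lambda\rangle\longrightarrow\mathcal C_\psi\,c_*\,\kappa^{1+\alpha}\,k(0,0).$$

*Here $\hat\psi$ is the nonzero, nonnegative function just specified. The constant $\mathcal C_\psi$ depends only on $\alpha,\beta,\psi$, and is nonzero if and only if $\alpha\ne\beta$.*

*Proof.* By Lemma 3.2, only $K_0$ contributes to the limit in (3.9), and the first two terms on the right of (3.8) are $o(\lambda^{-m})$. Thus

$$\lambda^m\langle M_ku,\psi_\lambda\rangle=-\iint U_\lambda(\theta Q+R)\,d\tau\,dY+o(1),\tag{5.1}$$

where $G,Q,R$ are formed from $K_0=k_0(\lambda^{-2}\tau)\psi(Y)$.

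In (3.6) we have $\mu\to0$, $\lambda^2\mu\to\infty$ and $\mu^s=\varepsilon|\eta|^{\beta/2}$. Formula (2.4) therefore gives

$$G\longrightarrow\frac{k(0,0)}{\Gamma(1+s)}\,\tau_+^s\,\Psi(Y),\qquad\hat\Psi=|\eta|^{-\beta/2}\hat\psi .$$

By the uniform bounds (2.5), the derivatives also converge, locally uniformly in $\tau>0$. Furthermore, $b$ and $b_\circ$ tend to $\kappa Y^2$.

It follows that $\tau^s(\theta Q+R)1_{\mathcal D_\lambda}$ converges in $L^1$. For $R$, use dominated convergence first in $(\tau,Y')$, by (3.5), and then in $Y$, by (3.4). We may thus pass to the limit in (5.1), replacing $U_\lambda$ by $c_*\tau^s$. The term with $Q$ vanishes, because $\int Q\,dY=0$.

The $\tau$-integral in the remaining term is

$$\int_0^\infty\tau^s\Big[(\tau+h)_+^s-\sum_{i=0}^2\binom si h^i\tau^{s-i}\Big]d\tau=\frac{\Gamma(1+s)\Gamma(-1-\alpha)}{\Gamma(-s)}\,|h|^{1+\alpha}.\tag{5.2}$$

Indeed, the left side is the constant term in the expansion of $\int_0^X\tau^s(\tau+h)_+^s\,d\tau$ as $X\to\infty$. All other terms are nonintegral powers of $X$, so the shift $\tau\mapsto\tau-h$ shows that this constant is even in $h$. For $h>0$, it is $h^{1+\alpha}$ times the analytic continuation of Euler's beta integral to the arguments $(1+s,-1-\alpha)$.

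Inserting $h=\kappa(Y^2-Y'^2)$ in (5.2) proves the asserted limit, with

$$\mathcal C_\psi=\frac{c_\beta\Gamma(-1-\alpha)}{\Gamma(-s)}\,\Theta(\alpha-\beta,\,1+\alpha),$$

$$\Theta(z_1,z_2)=\int\Big(\int|Y-Y'|^{z_1}|Y+Y'|^{z_2}\Psi(Y')\,dY'\Big)dY .$$

Since $\Psi$ is a Schwartz function with vanishing moments, the inner integral decays rapidly in $Y$, locally uniformly for $\operatorname{Re}z_1,\operatorname{Re}z_2>-1$. So $\Theta$ is holomorphic in this range.

If also $\operatorname{Re}(z_1+z_2)<-1$, the double integral converges absolutely, and the $Y$-integral is the convolution of two Riesz kernels evaluated at $2Y'$. The Fourier transform of $|Y|^z$ is $\mathfrak g(z)|\eta|^{-1-z}$, where $\mathfrak g(z)=-2\Gamma(1+z)\sin(\pi z/2)$. Hence

$$\Theta(z_1,z_2)=\frac{2^{z_1+z_2}}{\pi}\,\mathfrak g(z_1)\,\mathfrak g(z_2)\int|\eta|^{-2-z_1-z_2}\hat\Psi(\eta)\,d\eta .$$

By analytic continuation, this holds in the whole range. At $(\alpha-\beta,1+\alpha)$ the last integral is positive, and $\mathfrak g(1+\alpha)\ne0$ because $2<1+\alpha<3$. Finally, $\mathfrak g(\alpha-\beta)=0$ exactly when $\alpha=\beta$. ∎

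**Lemma 5.3.** *Suppose in addition that $\alpha\ne\beta$, and that the other endpoint $p'$ of $I$ either is a pole or satisfies $\sigma(I_{p'})\ge m+\frac12$. Then $\operatorname{reg}(u,z)\le m+\beta$ for every $z\in I$.*

*Proof.* Suppose that $u\in C^{m+\beta+\delta}$ in a disc in $\Omega$ centred at $z$, for some $\delta>0$. Choose cutoffs $\varphi,\tilde\varphi$ supported in this disc, with $\varphi\ge0$, $\varphi(z)>0$, and $\tilde\varphi=1$ near $\operatorname{supp}\varphi$. By (2.2),

$$-\varphi A\big((1-\tilde\varphi)u\big)=\varphi A(\tilde\varphi u)+\varphi B(\tilde\varphi u)+\varphi B\big((1-\tilde\varphi)u\big)-\varphi f-\varphi\tilde u .\tag{5.3}$$

Integrate against $\psi_\lambda(y)\,dx\,dy$, with $\psi$ as in Lemma 5.2. Each term on the right gives $o(\lambda^{-m})$:

- In the first, move $A$ onto $\varphi$ and use the assumed regularity.
- The second is $C^{m+\delta'}$ in $y$, uniformly in $x$, for $0<\delta'<\delta$.
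- The third and fourth are smooth in $y$.
- The last is covered by (4.2) and (3.7).

By (2.1), the left side gives $c_\alpha\langle M_ku,\psi_\lambda\rangle$, where, near $\overline\Omega$,

$$k(x',y)=(1-\tilde\varphi(x',y))\int\frac{\varphi(x,y)}{|x-x'|^{1+\alpha}}\,dx .$$

This weight is smooth, and positive at both ends of $I$.

Split $k$ by a partition of unity. The pieces away from $y=0$ are negligible. Those supported inside $\Omega$ give $o(\lambda^{-m})$, by (4.2) and (3.7). If $p'$ is not a pole, the same holds for the piece near $p'$, by Lemma 4.3(a).

Apply Lemma 5.2 at each endpoint that is a pole, reflecting $x$ for the right one. Along a common subsequence,

$$\lambda^m\langle M_ku,\psi_\lambda\rangle\longrightarrow\mathcal C_\psi\sum_pc_*(p)\,\kappa(p)^{1+\alpha}\,k(p).$$

The sum has one or two terms, all positive, and $\mathcal C_\psi\ne0$. This contradicts the estimate of the right side of (5.3). ∎

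**Theorem 5.1.** *Let $\Omega$ be as in Theorem 4.1, and let $1<\alpha_1<\alpha_2<2$. Let $u$ be one of the following:*

*(i) the solution of (1.1)–(1.2) at any time $t\in(0,T]$, where $g\ge0$ and $0\le u_0\not\equiv0$;*

*(ii) the solution of the steady problem $Lu=g$, where $g\in C^\infty(\overline\Omega)$ and $0\le g\not\equiv0$;*

*(iii) a nonnegative first eigenfunction of $L$.*

*Then*

$$\operatorname{reg}(u,z)=2+2\alpha_1+\frac{\alpha_2}2\qquad\text{for every }z\in\Sigma,$$

*and the exponent is strictly larger at every other point of $\Omega$.*

*Proof.* In each case $u\ge0$, $u\not\equiv0$, and (2.2) holds with $f\ge0$. In case (i), this uses the positivity and injectivity of the semigroup.

At a zero $z\in\Omega$ of $u$, the equation gives $Lu(z)\ge0$; in case (i), note that $\partial_tu\le0$ there. By (2.1), $u$ then vanishes on both chords through $z$. Repeating this argument shows that the zero set is open and closed in $\Omega$, so it is empty. Hence $u$ is positive.

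By (4.6), Lemma 5.3 applies to each chord in $\Sigma$. Together with Theorem 4.1, it proves the result. ∎

## 6. The elliptical domain

In an ellipse, the exponent can be determined everywhere.

**Theorem 6.1.** *Let $\Omega$ be an ellipse centred at the origin, with axes along the coordinate axes, and let $\alpha_1,\alpha_2\in(1,2)$. Every $u\in\mathscr U$ is $C^\infty$ in $\Omega\cap\{xy\ne0\}$. If $\alpha_1\ne\alpha_2$ and $u$ is of one of the types (i)–(iii) in Theorem 5.1, then*

$$\operatorname{reg}(u,(x,y))=\begin{cases}\gamma_1,&y=0,\ x\ne0,\\ \gamma_2,&x=0,\ y\ne0,\\ \min(\gamma_1,\gamma_2),&x=y=0.\end{cases}$$

*Proof.* If a chord is not an axis, its endpoints are not poles, and the perpendicular chords through them are not axes. By (4.5), the infimum of $\sigma(I)$ over such chords is at least itself plus one. It is therefore infinite.

Both ends of each axis are poles. So (4.5) gives $\sigma(I)\ge m_1+\frac12$ for the horizontal axis and $\sigma(I)\ge m_2+\frac12$ for the vertical one. All lower bounds now follow from (4.1). Positivity is proved as in Theorem 5.1, and Lemma 5.3, applied to each axis, gives the upper bounds. ∎

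**Example 6.1.** Huang and Sun [1] test their method in an ellipse with $\alpha_1=1.4$ and $\alpha_2=1.7$. Their exact solution is a polynomial in space, produced by a source that is not smooth up to the boundary. Keep their domain, orders and polynomial initial value, and replace the source by zero. At every positive time, the solution has Hölder exponent $5.65$ on the horizontal axis and $6.1$ on the vertical axis away from the centre. It is $C^\infty$ elsewhere in the ellipse.

**Remark 6.1.** Let $u$ be as in Theorem 5.1, and let $\omega$ be smooth and positive on a disc in $\Omega$ centred on $\Sigma$. Suppose that polynomials $p_n$ of degree at most $n$ satisfy $|u-\omega p_n|\le Cn^{-\nu}$ on this disc for all $n$. Bernstein's inverse approximation theorem then forces $\nu\le\gamma_1$. Thus no boundary weight can give a polynomial method spectral accuracy for these solutions.

## 7. Concluding remarks

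We have found the exact interior Hölder exponent for positive solutions of the linear Riesz space fractional diffusion equation with unequal orders in $(1,2)$ and a smooth nonnegative source, in every smooth planar convex domain of positive boundary curvature. These solutions always have four continuous derivatives in the interior, and never seven.

Several questions remain open. We have not decided whether the solution lies in the endpoint space $C^{\gamma_1}_{\rm loc}$. For equal orders the coefficient in Lemma 5.2 vanishes, and we do not claim that Theorem 4.1 is sharp. Nonlinear sources, corners and higher dimensions are not treated, and no convergence rate is asserted for the penalized difference scheme of [1].
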